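# Label Switching in the Kernel EM Algorithm Moves by Weighted Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Summary.** The kernel-based expectation-maximization (KEM) algorithm fits a spatially varying Gaussian mixture with one E step shared by all voxels. Sharing the E step is the standard safeguard against label switching. We ask what happens when the labels are nevertheless exchanged in some region. For the symmetric two-component mixture, with known or estimated variance function, we prove that the boundary of the region moves by a weighted mean curvature flow. One iteration advances time by $h^2$, where $h$ is the bandwidth. The result holds for the sample algorithm at the optimal bandwidth, and through singularities of the flow. A switch confined to a weighted mean-convex region is repaired in order $h^{-2}$ iterations if that region contains no stable weighted minimal surface. A switch that covers a strictly stable one and its interior is never repaired. In three dimensions, repairing a ball of radius $R$ in a homogeneous medium takes asymptotically $R^2/(2h^2)$ iterations, whatever the signal-to-noise ratio.

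*Key words:* EM Algorithm; Gaussian Mixture Model; Label Switching; Mean Curvature Flow; Minimal Surface; Nonparametric Kernel Smoothing.

## 1. INTRODUCTION

In a chest CT scan, the typical intensity of a tissue drifts from one location to another. Zeng and others (2024) describe such data by a Gaussian mixture whose parameters are smooth functions of position. They fit it by the KEM algorithm and display the posterior probability of one component as the vessel image. This display is meaningful only if that component refers to the same tissue throughout the scan. Where the labels are exchanged, the fitted density is correct but the image shows the wrong tissue.

The usual safeguard is to compute one set of posterior probabilities and use it at every location. This device is due to Huang and others (2013), is part of KEM, and remains in use (Skhosana and Yao, 2026); Skhosana and others (2024) propose an alternative. The theory of Zeng and others (2024) concerns a local likelihood maximizer at one position, so it does not say whether the iteration aligns labels across space. Yet starting values built from local fits, crossing polynomial fits or random restarts may have exchanged labels in whole regions. Does KEM repair such a region, and how does the answer depend on its shape?

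To answer this question, we study the symmetric two-component mixture. Without spatial structure and with known variance, population EM for this model converges globally and geometrically (Xu and others, 2016; Daskalakis and others, 2017). We find that in space, KEM quickly forms a wall of thickness about $h$ between the two labelings. The wall then moves slowly so as to reduce a weighted area, and the weight is small where the components are hard to separate.

The closest mathematical results come from phase transitions. Alternating convolution with hard thresholding approximates mean curvature flow (Merriman and others, 1992; Barles and Georgelin, 1995). Laux and Lelmi (2022) prove this on random graphs, with a weight given by the sampling density and a time step larger than a negative power of $\log N$. Curvature limits of continuous-time nonlocal equations are due to De Masi and others (1993) and Katsoulakis and Souganidis (1995). Ganedi and others (2024) treat the Allen–Cahn equation with moving wells, under an energy convergence hypothesis. KEM combines discrete time, a soft nonlinearity estimated from data, and moving wells. Our proofs adapt the barriers of Fife and McLeod (1977) and the geometric method of Barles and Souganidis (1998) to this setting.

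To summarize, we make two contributions. First, we derive the law of motion of the sample algorithm, with error rates. Second, we identify stable minimal surfaces as the obstruction to repair. Section 2 gives the model and main theorems, Section 3 works out spherical switches, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2. METHODOLOGY

### 2.1 Model and Notations

Let $d\ge2$, and let $\mathbb D$ be $[0,1]^d$ with opposite faces identified, which removes boundary effects. We observe $N$ independent pairs $(X_i,Y_i)$, with $X_i$ uniform on $\mathbb D$ and
$$Y_i\mid X_i=x\ \sim\ \tfrac12\mathcal N\{\mu(x),\sigma^2(x)\}+\tfrac12\mathcal N\{-\mu(x),\sigma^2(x)\}.$$
Write $\gamma=\mu^2/\sigma^2$ and $S=\mu^2+\sigma^2$. Let $\phi$ be the standard normal density and $G_h$ the periodized $\mathcal N(0,h^2I_d)$ density. Put $\mathbb K_i(x)=G_h(X_i-x)/\sum_jG_h(X_j-x)$.

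Fix $B=cS^{1/2}$, with $c<1$ so close to 1 that $E(|Y|\mid X=x)<B(x)$ on $\mathbb D$. A measurable function $u$ is *admissible* if $|u|\le B$. A *region* is a closed subset of $\mathbb D$ with smooth boundary. We abbreviate "with probability tending to one" to "w.h.p."

### 2.2 The KEM Algorithm

**E step.** The two posterior probabilities of voxel $i$ differ by
$$\hat\pi_{i1}^{(k)}-\hat\pi_{i2}^{(k)}=\tanh\big[Y_i\hat\mu^{(k)}(X_i)/\{\hat\sigma^{(k)}(X_i)\}^2\big].$$

**M step.** Maximizing the kernel-weighted expected complete log-likelihood gives
$$\hat\mu^{(k+1)}(x)=\sum_i\mathbb K_i(x)\big(\hat\pi_{i1}^{(k)}-\hat\pi_{i2}^{(k)}\big)Y_i .$$

We treat two versions together. In version (K), the variance is known and $\hat\sigma^{(k)}=\sigma$. In version (E), it is estimated. The maximizer is then $(\hat\sigma^{(k)})^2=\hat S-(\hat\mu^{(k)})^2$, where $\hat S=\sum_i\mathbb K_iY_i^2$, and we use this formula for $k=0$ too. In both versions we write $\hat\mu^{(k+1)}=\hat T\hat\mu^{(k)}$. The coherent answers are $\mu$ and $-\mu$, so a label switch is a change of sign.

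### 2.3 The Surface Tension

For $W\sim\mathcal N(\gamma,\gamma)$, define the normalized EM map
$$m(v,\gamma)=\gamma^{-1}E\{W\tanh(\tilde vW)\}.$$
Here $\tilde v=v$ in version (K). In version (E), $\tilde v=v/(1+\gamma-\gamma v^2)$ for $v^2<1+1/\gamma$. Appendix A shows that
$$V=\phi*m(V,\gamma),\qquad V(\pm\infty)=\pm1,\tag{2.1}$$
has a unique odd solution $V(s,\gamma)$, which is increasing in $s$. It is the profile of a flat wall. With $V'=\partial_sV$, define the *surface tension*
$$\tau(x)=\mu^2(x)\,\mathcal T\{\gamma(x)\},\qquad \mathcal T(\gamma)=\int m_v(V,\gamma)\,V'^2\,ds .$$

**Proposition 1.** *In version (K), $0<\gamma\,\partial_\gamma\log\mathcal T<1$. Hence, at fixed $\sigma$, we have $2<\partial\log\tau/\partial\log\mu<4$.*

For a region $K$ with outer normal $\nu$, put $H_\tau=\operatorname{div}\nu+\nu\cdot\nabla\log\tau$ on $\partial K$. A closed hypersurface is *$\tau$-minimal* if $H_\tau=0$, that is, if it is critical for the weighted area $\int\tau$. It is *stable* if the second variation is nonnegative, and *strictly stable* if the second variation is positive definite.

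The flow of interest is
$$\text{outward normal velocity}=-H_\tau/2.\tag{2.2}$$
Its level set form is $\partial_t\omega=\mathcal G(x,\nabla\omega,D^2\omega)$, where
$$\mathcal G(x,p,P)=\tfrac12\big\{\operatorname{tr}P-p^\top Pp/|p|^2+p\cdot\nabla\log\tau(x)\big\}.$$
For continuous initial data $u_0$, this equation has a unique continuous viscosity solution $\omega$. Moreover, $\omega$ lies below every bounded lower semicontinuous supersolution that is at least $u_0$ at time 0 (Giga and others, 1991; Giga, 2006).

### 2.4 Asymptotic Properties

We use the following conditions.

- (C1) (*Smoothness*) The functions $\mu$ and $\sigma$ are positive and infinitely differentiable.
- (C2) (*Bandwidth and Sample Size*) We have $h\to0$ and $Nh^{d+2}/\log N\to\infty$.
- (C3) (*Initial Value*) We have $\|\hat\mu^{(0)}-u_0\|_\infty=o_p(1)$ for a continuous $u_0$ with $|u_0|<B$.

Define
$$\varepsilon=\{\log N/(Nh^d)\}^{1/2}+h^2,\qquad \delta=h\log(1/h)+\varepsilon/h .$$
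By (C2), $\varepsilon=o(h)$ and $\delta\to0$. The choice $d=3$ and $h=C_hN^{-1/7}$ of Zeng and others (2024) satisfies (C2). It gives $\varepsilon\asymp N^{-2/7}\sqrt{\log N}$ and $\delta\asymp N^{-1/7}\log N$. Condition (C3) lets the start depend on the data and puts no restriction on its zero set.

**Theorem 1.** *Assume (C1)–(C3). For every compact $\mathcal C\subset\{(x,t):t\ge0,\ \omega(x,t)\ne0\}$ there is a constant $C$ such that, w.h.p.,*
$$\big|\hat\mu^{(k)}(x)-\mu(x)\operatorname{sgn}\omega(x,kh^2)\big|\le C\varepsilon$$
*for all $k\ge C\log(1/h)$ and all $x$ with $(x,kh^2)\in\mathcal C$.*

Thus KEM attains the usual uniform nonparametric rate away from the wall, with the labeling dictated by the flow. In particular, $o(h^{-2})$ iterations leave the initial labeling unchanged in the limit. While the flow is smooth, we can locate the wall more precisely.

**Theorem 2.** *Assume (C1) and (C2). Let $(K_t)_{0\le t\le t_1}$ be a smooth solution of (2.2), and let $\theta>0$. There is a constant $C$ such that the following holds w.h.p., simultaneously for all admissible starts that are at least $\theta$ in $\operatorname{int}K_0$ and at most $-\theta$ off $K_0$. If $C\log(1/h)\le k\le t_1/h^2$ and $\operatorname{dist}(x,\partial K_{kh^2})\ge C\delta$, then $\hat\mu^{(k)}(x)$ is within $C\varepsilon$ of $\mu(x)$ for $x\in K_{kh^2}$, and of $-\mu(x)$ otherwise.*

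The next theorem covers arbitrarily late iterations.

**Theorem 3.** *Assume (C1)–(C3) and $d\le7$. Let $D\ne\mathbb D$ be a region with $H_\tau>0$ on $\partial D$, and let $u_0>0$ outside $\operatorname{int}D$.*

*(i) Suppose that $D$ contains no closed stable $\tau$-minimal hypersurface. Then, for some $C$, w.h.p. $\|\hat\mu^{(k)}-\mu\|_\infty\le C\varepsilon$ for all $k\ge C/h^2$.*

*(ii) Suppose that $u_0<0$ on a region $K\subset D$ whose boundary is a strictly stable $\tau$-minimal hypersurface. Let $\mathcal C\subset\operatorname{int}K$ be compact. Then, for some $C$, w.h.p. for all $k\ge C\log(1/h)$,*
$$|\hat\mu^{(k)}+\mu|\le C\varepsilon\ \text{ on }\mathcal C,\qquad |\hat\mu^{(k)}-\mu|\le C\varepsilon\ \text{ off }D .$$

Remarkably, the failure in (ii) occurs in a correctly specified model whose components never meet, and more data do not remove it. By contrast, if $u_0>0$ everywhere, Lemma 4 below gives error $C\varepsilon$ for all $k\ge C\log(1/h)$. A spatially constant start, such as the $k$-means start of Zeng and others (2024), is therefore safe in this model.

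## 3. CASE ILLUSTRATION

Let $\mu$ and $\sigma$ depend only on $r=|x-x_0|$ for $r\le R_1<1/2$. Fix $R<R_1$. Suppose that $u_0<0$ for $r<R$ and $u_0>0$ outside that closed ball. Put $A(r)=r^{d-1}\tau(r)$, and let $k^*$ be the first iteration at which $\hat\mu^{(k)}$ has a single strict sign.

**Corollary 1.** *Assume (C1)–(C3).*

*(i) If $A'>0$ on $(0,R]$, then $h^2k^*\to 2\int_0^R(A/A')\,dr$ in probability.*

*(ii) If $A'(r_1)<0<A'(r_2)$ for some $0<r_1<R<r_2<R_1$, then $P(k^*=\infty)\to1$.*

Take $d=3$. If $\mu$ and $\sigma$ are constant, then $k^*\sim R^2/(2h^2)$. At the bandwidth of Zeng and others (2024), this is $R^2N^{2/7}/(2C_h^2)$ iterations, regardless of the separation.

Next take version (K) with constant $\sigma$. By Proposition 1, $A'>0$ wherever $r\mu'/\mu\ge-1/2$, and $A'<0$ wherever $r\mu'/\mu\le-1$. So the ball is repaired if $r^{1/2}\mu(r)$ is nondecreasing. It is never repaired if $\mu(2r)\le\mu(r)/2$ for some $r<R/2$ and $\mu$ is constant for $r\ge R$. Halving the contrast across a shell thus creates a trap, however well separated the components remain.

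## 4. CONCLUDING REMARKS

In summary, the shared E step makes label switches evolve by a geometric flow. This flow may remove them slowly or preserve them forever. The prediction error used to select the bandwidth is invariant under relabeling, so it does not reveal the problem.

Several questions remain. Our proofs use the order-preserving property of the symmetric model, and they do not cover estimated class probabilities or more components. Theorem 3 does not decide the case of a stable surface with degenerate second variation. We also do not claim that (C2) is necessary.

## SUPPLEMENTARY MATERIAL

Constants $C$ may change from line to line but never depend on $N$. We often omit the argument $\gamma$.

### Appendix A. The EM map and the wall profile

**Lemma 1.** *In both versions, $m$ is smooth and odd in $v$, with $m_v>0$, $m(1)=1$ and $\kappa:=m_v(1)<1$. Moreover, $m(v)>v$ for $0<v<1$, and $m(v)<v$ for $v>1$. In version (K), $0<\gamma m_\gamma<m-v$ for $0<v<1$.*

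*Proof.* Smoothness, oddness and $m_v>0$ are immediate. We use the identities
$$E\{Wf(W)\}=\gamma E(f+f'),\qquad \partial_\gamma Ef(W)=E(f'+f''/2),$$
and, for odd $f$, the identity $Ef(W)=E\{f(W)\tanh W\}$. The last one gives $m(1)=1$. In version (K), with $\Theta=\tanh(vW)$, they give
$$m-v=E\{\Theta(\tanh W-v\Theta)\},\qquad \gamma m_\gamma=E\{vW(1-\Theta^2)(\tanh W-v\Theta)\}.$$
Since $0<z\operatorname{sech}^2z<\tanh z$ for $z>0$, the sign of $m-v$ and the bounds on $m_\gamma$ follow.

Let $\kappa_K$ be the value of $\kappa$ in version (K). Its value in version (E) is $(1+2\gamma)\kappa_K$. For $Y\sim\mathcal N(\sqrt\gamma,1)$, the variable $Y\tanh(\sqrt\gamma\,Y)$ has variance $1-\kappa_K$, and its covariance with $Y^2$ is $2\sqrt\gamma$. Also $\operatorname{var}(Y^2)=2+4\gamma$. The strict Cauchy–Schwarz inequality gives $(1+2\gamma)\kappa_K<1$, so $\kappa<1$ in both versions.

It remains to show that 1 is the only positive fixed point in version (E). We count sign changes, as in Kalai and others (2010). Let $v\ne1$ be another one. Put $u=\mu v$ and $b=u/(S-u^2)$. Let $p$ be the true density, and let $q$ be the symmetric mixture with means $\pm u$ and variance $S-u^2\neq\sigma^2$. Then $p-q$ integrates to zero against $1$, $y^2$ and $y\tanh by$.

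Up to sign, $p-q$ is a Gaussian convolved with two atoms minus a smooth positive density. Gaussian convolution does not increase the number of sign changes (Karlin, 1968). So $p-q$ has at most four sign changes, and by evenness at most two on $(0,\infty)$. The function $y\tanh by$ is strictly concave in $y^2$. Hence some nonzero combination of the three functions has the same sign pattern as $p-q$. Its integral against $p-q$ is positive, a contradiction. ∎

Let $\gamma$ range over a compact subset of $(0,\infty)$. Choose $\alpha>0$ with $\kappa\int e^{\alpha|s|}\phi(s)\,ds<1$ on that set. Let $\mathcal B$ be the Banach space of continuous $\psi$ with $\sup e^{\alpha|s|}|\psi(s)|<\infty$. Waves for bistable integral recursions go back to Lui (1983). We prove the version we need, because $m_v(0)=1$ in version (E).

**Lemma 2.** *Equation (2.1) has a unique continuous odd solution, and $V'>0$. The maps $\gamma\mapsto V'$ and $\gamma\mapsto V-V(\cdot,\gamma_0)$ are smooth into $\mathcal B$. Put $f=m(V)$, $a=m_v(V)$ and $L\psi=\psi-\phi*(a\psi)$. On $\mathcal B$, the kernel of $L$ is $\mathbb RV'$ and its range is $\{\psi:\int f'\psi=0\}$.*

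*Proof. Existence.* Put $f_0=\operatorname{sgn}$ and $f_{n+1}=m(\phi*f_n)$. These functions are odd and nondecreasing, and $f_n-f_0$ is integrable. They decrease with $n$ on $s>0$, because $\phi(s-r)>\phi(s+r)$ for $r,s>0$. Let $f$ be their limit.

Define $\Psi$ on $[-1,1]$ by $\Psi'=m^{-1}$ and $\Psi(1)=1/2$. Put $\mathcal E(f)=\int\{\Psi(f)-\frac12f\,\phi*f\}$. With $e=f_{n+1}-f_n$, the convexity of $\Psi$ gives
$$\mathcal E(f_{n+1})-\mathcal E(f_n)\le-\tfrac12\int e\,(\phi*e)\le0 .$$
Also $\int f_n(f_n-\phi*f_n)=\frac12\iint\phi(s-r)\{f_n(s)-f_n(r)\}^2\ge0$. Therefore
$$\int\{\Psi(f_n)-f_n^2/2\}\le\mathcal E(f_0)<\infty .$$
The function $\Psi(z)-z^2/2=\int_{|z|}^1\{r-m^{-1}(r)\}\,dr$ is nonnegative, and positive at 0. Fatou's lemma therefore excludes $f\equiv0$. Hence $V=\phi*f$ has $V'>0$, and it solves (2.1) by Lemma 1.

*Uniqueness.* We use the sliding method. Let $\tilde V$ be another continuous odd solution. Lemma 1 excludes an extremum of modulus above 1, and $\phi>0$ then gives $|\tilde V|<1$. Choose $\eta>0$ and $\kappa'<1$ with $m_v\le\kappa'$ within $2\eta$ of $\pm1$. Choose $R$ with $|\tilde V|>1-\eta$ off $[-R,R]$.

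Put $E_c=\tilde V-V(\cdot+c)$ and $e_c=\sup E_c\ge0$. Suppose that $e_c<\eta$ and $E_c\le0$ on $[-R,R]$. Subtracting the two equations gives $e_c\le\kappa'e_c$, so $E_c\le0$ everywhere. This applies for large $c$. At the least $c$ with $E_c\le0$, either $E_c\equiv0$ or $E_c<0$ everywhere. In the second case the argument applies to slightly smaller $c$, which is impossible. Thus $\tilde V$ is a translate of $V$, and oddness gives $\tilde V=V$.

*The operator.* On $\mathcal B$, the map $\psi\mapsto\psi-\kappa\,\phi*\psi$ is invertible. The map $\psi\mapsto\phi*\{(a-\kappa)\psi\}$ is compact, since $a\to\kappa$ at infinity. So $L$ is Fredholm of index zero. From $V'=\phi*f'$ and $f'=aV'$, we get $LV'=0$ and $\int f'L\psi=0$ for bounded $\psi$.

Let $\psi$ be bounded and continuous with $L\psi=0$. Subtract a multiple of $V'$ so that $\psi(0)=0$. We have $|\psi|\le\phi*(a|\psi|)$, and both sides have the same integral against $f'>0$. They are therefore equal, and evaluation at 0 gives $\psi\equiv0$. The cokernel is nontrivial and the index is zero, so $V'\in\mathcal B$ and the kernel and range are as stated.

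Since $V'$ and $f'$ are even, $L$ is invertible on the odd functions in $\mathcal B$. The implicit function theorem applies there, because $m(\pm1,\gamma)=\pm1$ for every $\gamma$. Together with uniqueness, it gives smooth dependence on $\gamma$. ∎

Define $U(s,x)=\mu(x)V\{s,\gamma(x)\}$ and $F(s,x)=\mu(x)f\{s,\gamma(x)\}$. Then $U=\phi*F$ and $\tau=\int F'U'$. Symmetry of the convolution gives $\nabla\tau=2\int F'\nabla_xU'$. By Lemma 2, there is a unique $\mathbb R^d$-valued $Q(s,x)$, with components in $\mathcal B$, such that
$$LQ=\nabla_xU'-\tfrac12U'\nabla\log\tau,\qquad Q(0,x)=0.\tag{A.1}$$
It is smooth in $x$, because the operator $(\psi,c)\mapsto(L\psi+c\phi,\psi(0))$ is invertible and smooth in $x$. Differentiating the convolutions shows that $U'$, $Q$ and all their derivatives are $O(e^{-\alpha|s|})$. The same bound holds for $U-\mu\operatorname{sgn}s$.

*Proof of Proposition 1.* Let a dot denote $\partial_\gamma$. From $\mathcal T=\int f'(\phi*f')$, we get $\dot{\mathcal T}=2\int V'\dot f'=-2\int V''\dot f$. The identity $s\phi=-\phi'$ gives $V''=\phi*(sf')-sV'$. Hence
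$$\dot{\mathcal T}=2\int(sV'\dot f-sf'\dot V)=2\int sV'\,m_\gamma(V)>0 .$$
The same identity gives $\mathcal T=-\int V''f=\int s(V'f-f'V)$. Using Lemma 1 and integrating by parts,
$$\gamma\dot{\mathcal T}<2\int sV'(f-V)=\mathcal T+\int s\{V(f-V)\}'=\mathcal T-\int V(f-V)<\mathcal T.\qquad∎$$

### Appendix B. Barriers and the proof of Theorem 2

Put $\Phi(u,x)=\mu(x)\,m\{u/\mu(x),\gamma(x)\}$. The population operator is $Tu=G_h*\Phi(u(\cdot),\cdot)$.

**Lemma 3.** *W.h.p., $\hat T$ is an odd, order-preserving map of the admissible functions into themselves. Given $O(N)$ deterministic admissible functions $w$, w.h.p. all of them satisfy $\|\hat Tw-Tw\|_\infty\le C\varepsilon$, where $C$ does not depend on the functions.*

*Proof.* Let $|g(x,y)|\le1+y^2$. Then $E|G_h(X-x)g(X,Y)|^j\le j!\,C^jh^{-d(j-1)}$ for $j\ge2$. Apply Bernstein's inequality on a grid of mesh $N^{-2}$. Interpolate using $|\nabla G_h|\le CN$ and $N^{-1}\sum Y_i^2\le C$. With probability $1-O(N^{-2})$, this gives
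$$\Big\|N^{-1}\sum_iG_h(X_i-\cdot)\,g(X_i,Y_i)-G_h*E(g\mid X=\cdot)\Big\|_\infty\le C\varepsilon .$$

Taking $g=1$, $|y|$ and $y^2$ gives $\sum_i\mathbb K_i|Y_i|\le B$ and $\|\hat S-S\|_\infty\le C\varepsilon$. In particular, $\hat S>B^2$. The first claim follows, since both $y\tanh(yu/\sigma^2)$ and $y\tanh\{yu/(\hat S-u^2)\}$ are odd and nondecreasing in $u$.

In version (E), replacing $\hat S$ by $S$ changes the $i$th summand of $\hat Tw$ by at most $C\varepsilon\mathbb K_iY_i^2$. In both versions the remaining summand is a deterministic $g$. A union bound finishes the proof. ∎

Call a smooth family of regions $(K_t)$ *slow* if its outward velocity is at most $-H_\tau/2$. Its *front function* is a smooth $\rho(x,t)$ that equals the signed distance to $\partial K_t$, positive inside, within some distance $r_0$ of the boundary. Elsewhere $\rho$ has the same sign and $|\rho|\ge r_0$. Put
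$$\mathcal A\rho=\tfrac12(\Delta\rho+\nabla\log\tau\cdot\nabla\rho).$$
On the boundary, $\mathcal A\rho=-H_\tau/2$. So a family is slow exactly when $\partial_t\rho\le\mathcal A\rho$ on $\{\rho=0\}$.

**Proposition 2.** *Let $(K_t)_{0\le t\le t_1}$ be slow, and let $\theta>0$. There is a constant $C$ such that, w.h.p., every admissible $u$ with $u\ge\theta$ on $\operatorname{int}K_0$ satisfies*
$$|\hat T^ku(x)-\mu(x)|\le C\varepsilon\quad\text{whenever}\quad C\log(1/h)\le k\le t_1/h^2,\quad \rho(x,kh^2)\ge C\delta .$$

*Proof.* We may take $\theta<\min\mu$. We apply Lemma 3 only to $O(h^{-2})$ deterministic barriers, so the event does not depend on $u$.

*Step 1: formation of the wall.* By Lemma 1 and compactness, there is $\lambda<1$ such that
$$|\Phi(z,x)-\mu(x)|\le\lambda|z-\mu(x)|\quad\text{for }\theta\le z\le B(x).$$
Put $q_0=1$, $q_{k+1}=\lambda q_k+C_1\varepsilon$ and $J_k=C_2^{k+1}e^{-\rho(\cdot,0)/h}$. Define
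$$\overline w_k=\mu+q_k(B-\mu),\qquad \underline w_k=\max\{-B,\ \mu-q_k(\mu-\theta)-J_k\}.$$
For large $C_2$, we have $\underline w_0\le u\le\overline w_0$.

The map $\Phi$ is Lipschitz in its first argument. Convolution with $G_h$ changes a smooth function by $O(h^2)$. Also $G_h*J_k\le CJ_k$, since $\rho$ is Lipschitz. Hence, for large $C_1$ and $C_2$,
$$T\overline w_k\le\mu+\lambda q_k(B-\mu)+Ch^2,\qquad T\underline w_k\ge\mu-\lambda q_k(\mu-\theta)-Ch^2-J_{k+1},$$
and Lemma 3 gives $\hat T\overline w_k\le\overline w_{k+1}$ and $\hat T\underline w_k\ge\underline w_{k+1}$.

Take $\ell=\lceil C\log(1/h)\rceil$ with $\lambda^\ell\le h^2$. The upper bound holds for every admissible function, so it also applies to $-u$ and to later iterates. We obtain
$$|\hat T^ku|\le\mu+C\varepsilon\ \ (k\ge\ell),\qquad \hat T^\ell u\ge\mu-C\varepsilon\ \text{ on }\{\rho(\cdot,0)\ge Ch\log(1/h)\}.\tag{B.1}$$

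*Step 2: one iteration on a curved wall.* For $k\ge\ell$, evaluate $\rho$ at time $kh^2$ and put
$$s=(\rho-b_k)/h,\qquad w_k(x)=U(s,x)+h\,Q(s,x)\cdot\nabla\rho-p_k .$$
Suppose for now that $0\le p_k=O(h)$, $0\le b_k\le r_0/2$ and $b_{k+1}-b_k=O(h^2)$. Then $w_k$ is admissible for small $h$.

Fix $x$ with $|\rho|<r_0$. Let $\xi\sim\mathcal N(0,I_d)$, $y=x+h\xi$ and $\xi_1=\xi\cdot\nabla\rho$. Here $|\nabla\rho|=1$ and $D^2\rho\,\nabla\rho=0$. So $\xi_1$ is standard normal and independent of $\xi^\top D^2\rho\,\xi$, which has mean $\Delta\rho$. Taylor's formula gives
$$\Phi(w_k(y),y)=F+\tfrac h2F'\,\xi^\top D^2\rho\,\xi+h\,\xi\cdot\nabla_xF+a\,(hQ\cdot\nabla\rho-p_k)+O\{h^2(1+|\xi|^4)\},$$
where $F$, $a$ and $Q$ are evaluated at $(s+\xi_1,x)$. Gaussian integration by parts gives $E(\xi\cdot\nabla_xF)=\nabla\rho\cdot\nabla_xU'(s,x)$. Taking expectations and using (A.1) for $\phi*(aQ)=Q-LQ$, we get
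$$Tw_k=U+hQ\cdot\nabla\rho+hU'\mathcal A\rho-p_k\,\phi*a+O(h^2).$$
Expanding $w_{k+1}$ about the same $s$ then yields
$$Tw_k-w_{k+1}=U'\Big\{h(\mathcal A\rho-\partial_t\rho)+\frac{b_{k+1}-b_k}{h}\Big\}+p_{k+1}-p_k\,\phi*a+O(h^2).\tag{B.2}$$

If instead $|\rho|\ge r_0$, then $w_k=\pm\mu-p_k+O(h^2)$ on a ball of fixed radius about $x$. Both sides of (B.2) then equal $p_{k+1}-\kappa p_k+O(h^2)$. So (B.2) holds uniformly on $\mathbb D$.

*Step 3: choice of the shifts.* There are $c_0\in(0,1)$ and $C_3$ such that
$$\mathcal A\rho-\partial_t\rho\ge-C_3|\rho|,\qquad \phi*a\le1-c_0+C_3U' .$$
The first bound follows from slowness. The second follows because $\phi*a\to\kappa<1$ as $|s|\to\infty$ and $U'>0$. Define
$$p_\ell=h\,(1+\sup|Q\cdot\nabla\rho|),\qquad p_{k+1}=(1-c_0)p_k+\Lambda\varepsilon,$$
$$b_\ell=C_4h\log(1/h),\qquad b_{k+1}=b_k+C_3(h^2b_k+hp_k).$$

Fix $\Lambda$. For large $N$, we have $p_k\le p_\ell$, since $\varepsilon=o(h)$. Gronwall's inequality gives $b_k=O(\delta)$ for $k\le t_1/h^2$. Thus Step 2 applies, with constants independent of $\Lambda$. Since $|\rho|\le h|s|+b_k$ and $|s|U'$ is bounded, (B.2) gives
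$$Tw_k-w_{k+1}\ge\Lambda\varepsilon-Ch^2 .$$
For large $\Lambda$, Lemma 3 gives $\hat Tw_k\ge w_{k+1}$.

Finally, $w_\ell\le U-h\le\mu-h$ everywhere. Outside the set in (B.1), $w_\ell\le-\mu+h^2-h$ if $C_4$ is large. Hence $w_\ell\le\hat T^\ell u$, and by induction $w_k\le\hat T^ku$. If $k\ge C\log(1/h)$ and $\rho\ge C\delta$ with $C$ large, then $p_k=O(\varepsilon)$ and $w_k\ge\mu-O(\varepsilon)$. The upper bound is in (B.1). ∎

Theorem 2 follows by applying Proposition 2 to $K_t$ with $\hat\mu^{(0)}$, and to the closure of its complement with $-\hat\mu^{(0)}$.

### Appendix C. Proof of Theorem 1

Let $\Omega\subset\mathbb D\times[0,\infty)$ consist of the points that have a relative neighborhood $O$ and a constant $C$ with the following property: w.h.p., $|\hat\mu^{(k)}(y)-\mu(y)|\le C\varepsilon$ whenever $(y,kh^2)\in O$ and $k\ge C\log(1/h)$. This set is open and deterministic. By compactness and oddness, it suffices to prove $\{\omega>0\}\subset\Omega$.

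Call a compact set $K$ *positive at time $t$* if either $t=0$ and $u_0>0$ on $K$, or $t>0$ and $K\times\{t\}\subset\Omega$. In both cases there is $\theta>0$ such that, w.h.p., the iterate $\lceil t/h^2\rceil$ is at least $\theta$ on $K$. Proposition 2 is uniform in $u$, so it gives the following property.

**(P)** If $(K_t)_{t_1\le t\le t_2}$ is slow and $K_{t_1}$ is positive at time $t_1$, then $(x,t)\in\Omega$ for all $x\in\operatorname{int}K_t$ and $t_1<t<t_2$. If $t_1=0$, this also holds at $t=0$.

We use two slow families. First, small balls whose squared radius decreases at rate $d$ are slow. By (P), they give $\{u_0>0\}\times\{0\}\subset\Omega$. Second, let $K$ have front function $\rho_0$, and let $\eta>0$. Then
$$K_t^\beta=\{\rho_0+t(\mathcal A\rho_0-\eta)+\beta\ge0\},\qquad |t|\le\iota,\tag{C.1}$$
is slow for small $\iota$ and $\beta$. Indeed, at $t=\beta=0$ its velocity is $-H_\tau/2-\eta$.

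Put $\chi=\|u_0\|_\infty1_\Omega$. It is lower semicontinuous and $\chi(\cdot,0)\ge u_0$. We show that $\chi$ is a supersolution. Comparison then gives $\omega\le\chi$, which proves the theorem.

Let $\zeta$ be smooth, and let $\chi-\zeta$ have a strict local minimum at $(x_0,t_0)$ with $t_0>0$. We must show $\partial_t\zeta\ge\mathcal G_*$ there, where $\mathcal G_*$ is the lower semicontinuous envelope. If $(x_0,t_0)\in\Omega$, then $\zeta$ has a local maximum and the inequality is immediate. Otherwise, normalize $\zeta(x_0,t_0)=0$. Every other nearby point with $\zeta\ge0$ then lies in $\Omega$.

*Case (a): $\nabla\zeta\ne0$.* Suppose that $\partial_t\zeta<\mathcal G$. Choose a small region $K\subset\{\zeta(\cdot,t_0)\ge0\}$ that agrees with this set near $x_0$. Near $x_0$ we can write $\zeta(\cdot,t_0)=e\rho_0$ with $e$ smooth and positive, and $e\mathcal A\rho_0=\mathcal G$ at $x_0$. Choose $\eta>0$ with $e(\mathcal A\rho_0-\eta)>\partial_t\zeta$ at $x_0$.

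For $x\in K^0_{-\iota}$ in a fixed small neighborhood of $x_0$, and for small $\iota$,
$$\zeta(x,t_0-\iota)\ge\iota\{e(\mathcal A\rho_0-\eta)-\partial_t\zeta\}-O(\iota^2)>0 .$$
The part of $K\times\{t_0\}$ away from $x_0$ is a compact subset of $\Omega$. So $K^0_{-\iota}$ is positive at time $t_0-\iota$ for small $\iota$. The same then holds for $K^\beta_{-\iota}$ with small $\beta>0$. Since $x_0\in\operatorname{int}K_0^\beta$, property (P) gives $(x_0,t_0)\in\Omega$, a contradiction.

*Case (b): $\nabla\zeta=0$ and $D^2\zeta=0$.* Suppose that $\partial_t\zeta<0$. For small $\iota$, we have $\zeta(x,t_0-\iota)>0$ whenever $|x-x_0|^2\le3d\iota$. The shrinking ball started from this set still contains $x_0$ after time $t_0$. Again (P) gives a contradiction.

*Case (c): the general case.* Following Barles and Georgelin (1995), minimize $\chi(x,t)-\zeta(y,t)+j|x-y|^4$ near $(x_0,x_0,t_0)$. The minimizers $(x_j,y_j,t_j)$ converge to that point as $j\to\infty$.

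If $x_j\ne y_j$, then $\nabla\zeta(y_j,t_j)\ne0$, and (a) applies to $\zeta(x+y_j-x_j,t)$ at $(x_j,t_j)$. If $x_j=y_j$, then $\nabla\zeta=0$ and $D^2\zeta\le0$ at $(y_j,t_j)$. Applying (b) to $\zeta(y_j,t)-j|x-y_j|^4$ then gives $\partial_t\zeta(y_j,t_j)\ge0$. In both cases,
$$\partial_t\zeta(y_j,t_j)\ge\mathcal G_*\{x_j,\nabla\zeta(y_j,t_j),D^2\zeta(y_j,t_j)\}.$$
Letting $j\to\infty$ completes the proof. ∎

### Appendix D. Proofs of Theorem 3 and Corollary 1

**Lemma 4.** *Let $K$ be a region with $H_\tau<0$ on $\partial K$, or let $K=\mathbb D$. Suppose that $K$ is positive at time $t_0$. Then, for some $C$, w.h.p. $|\hat\mu^{(k)}-\mu|\le C\varepsilon$ on $K$ for all $k\ge t_0/h^2+C\log(1/h)$.*

*Proof.* For small $\beta>0$, the family $K_t=\{\rho_0\ge-\beta-\beta t\}$, $0\le t\le1$, is slow, and $K_0$ is positive at time $t_0$. For small $\theta>0$, let $\mathcal U$ be the class of admissible functions that are at least $\theta$ on $K_0$. Put $k_1=\lfloor1/(2h^2)\rfloor$.

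On the single event of Proposition 2, $\hat T^{k_1}$ maps $\mathcal U$ into itself. On the same event, $|\hat T^ku-\mu|\le C\varepsilon$ on $K$ for all $u\in\mathcal U$ and $C\log(1/h)\le k\le2k_1$. Induction covers all larger $k$. ∎

*Proof of Theorem 3.* Lemma 4 applies to the closure of $\mathbb D\setminus D$. This gives the bound off $D$.

For (ii), let $\lambda_1>0$ and $\psi>0$ be the first eigenvalue and eigenfunction of the Jacobi operator on each component of $\partial K$. Moving the boundary by $-\beta\psi\nu$ makes $H_\tau=-\beta\lambda_1\psi+O(\beta^2)<0$. For small $\beta$, the resulting region contains $\mathcal C$ and lies in $K$. Apply Lemma 4 to $-\hat\mu^{(k)}$ on this region.

For (i), let $Z$ be the set of points having no neighborhood $O$ with $O\times[t_0,\infty)\subset\Omega$ for some $t_0$. This set is closed and contained in $D$. If $Z$ is empty, then $\mathbb D$ is positive at some time, and Lemma 4 gives (i).

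We claim that if the interior of a region $K$ misses $Z$, and $x_0\in\partial K\cap Z$, then $H_\tau(x_0)\ge0$. Suppose not. Subtract from $\rho_0$ a small nonnegative function that vanishes only at $x_0$, to fourth order. We may thus assume that $K\cap Z=\{x_0\}$. Take $0<\eta<\mathcal A\rho_0(x_0)$ in (C.1).

Near $x_0$, the set $K^0_{-\iota}$ lies in $\operatorname{int}K$. Away from $x_0$, the set $K$ has positive distance from $Z$. Hence $K^\beta_{-\iota}$ misses $Z$ for small $\iota$ and then small $\beta>0$. By compactness, it is positive at all large times. By (P), so is every compact subset of $\operatorname{int}K^\beta_0$, from one common time onward. This gives $x_0\notin Z$ and proves the claim.

Equip $\mathbb D$ with the metric $\tau^{2/(d-1)}|dx|^2$. Its area functional is $\int\tau$, and its mean curvature is $\tau^{-1/(d-1)}H_\tau$. We use two published results in this metric.

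1. (Hershkovits and White, 2023.) Call a closed space-time set a *weak set flow* if, whenever a smooth compact moving region first touches it, the region's outward velocity at the contact point is at least the velocity of mean curvature flow. Every weak set flow lies in the level set flow of any closed set containing its initial slice.
2. (White, 2000, Theorem 11.1.) In dimension at most 7, the level set flow of a compact region with positive boundary mean curvature is nested. Its intersection over all times is either empty or has a boundary consisting of smooth closed stable minimal hypersurfaces.

A moving region that first touches the fixed set $Z$ has nonnegative outward velocity there. By the claim, its mean curvature velocity there is nonpositive. So $Z\times[0,\infty)$ is a weak set flow, and $Z$ lies in the level set flow of $D$ at all times. Under the hypothesis of (i), the intersection of that flow is empty. Hence $Z=\emptyset$. ∎

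*Proof of Corollary 1.* On a sphere about $x_0$, we have $H_\tau=A'/A$. Also, an iterate with a single strict sign keeps that sign at all later iterations. Part (ii) therefore follows from Lemma 4, applied to $-\hat\mu^{(k)}$ on the ball of radius $r_1$ and to $\hat\mu^{(k)}$ on the exterior of the ball of radius $r_2$.

For (i), spheres solve (2.2) when $\dot r=-A'/(2A)$. The sphere of radius $R$ vanishes at time $t^*(R)=2\int_0^R(A/A')\,dr$. Fix a small $\eta>0$. Apply (P) to $-\hat\mu^{(k)}$ inside the flow from radius $R-\eta$, and to $\hat\mu^{(k)}$ outside the flow from radius $R+\eta$. This gives $h^2k^*\ge t^*(R-\eta)-o_p(1)$.

For each small $r$, it also gives a time $t<t^*(R+\eta)$ at which every point outside the closed ball of radius $r$ is in $\Omega$. That ball lies in the interior of the two balls of radius $4r$ centered at $x_0\pm2re$, where $e$ is a unit vector. Let their squared radii decrease at rate $1/2$. For small $r$ their exteriors are slow, because $d\ge2$. After a further time $30r^2$, the two balls have radius $r$ and are disjoint. By (P), all of $\mathbb D$ is then positive. Hence $h^2k^*\le t^*(R+\eta)+30r^2+o_p(1)$. Let $r$ and $\eta$ tend to zero. ∎
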